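# A short proof of the central limit theorem for the nonlinear shrinkage test on a large-dimensional covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the asymptotic normality of the nonlinear shrinkage test statistic of Bodnar, Parolya, and Veldman (2025) under the null hypothesis. The standardized data have i.i.d. real entries, or i.i.d. complex entries with $\mathbb E[x_{i,j}^2]=0$, with a finite fourth moment. The parameter $\varepsilon>0$ is fixed, $p/n\to c\in(0,+\infty)$, and the centering term is evaluated at $p/n$. The statistic satisfies an exact quadratic equation, and removing one observation turns this equation into Stein's identity for the normal law. The centering, the mean, the variance, and normality follow from this one calculation. No limit theorem from random matrix theory, martingale, contour integral, or truncation of the data matrix is used.

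**KEYWORDS** large-dimensional asymptotics, linear spectral statistics, nonlinear shrinkage, Stein's method

## 1 | INTRODUCTION

Classical tests on a covariance matrix, such as that of John (1971), have to be reexamined when the dimension $p$ is comparable to the sample size $n$ (see, e.g., Ledoit & Wolf, 2002; Wang & Yao, 2013). Starting from the nonlinear shrinkage estimator of Ledoit and Wolf (2012), Bodnar, Parolya, and Veldman (2025) proposed a test based on $\sum_i\lambda_i/(\lambda_i+\varepsilon)$, where the $\lambda_i$ are the sample eigenvalues. Their main result, Theorem 2, gives the limiting null distribution of this sum. Its proof quotes the central limit theorem (CLT) for linear spectral statistics from Yao, Zheng, and Bai (2015, Theorem 3.4) and evaluates five contour integrals by residues.

The probabilistic difficulty lies in the quoted CLT, which goes back to Bai and Silverstein (2004) and was extended to general fourth moments by Pan and Zhou (2008) and Najim and Yao (2016). In this approach the entries are truncated, a martingale CLT is applied to the random part of the statistic, and the bias is found by a separate expansion. Cui, Hu, Bai, and Hu (2025) obtained convergence rates by Stein's method, again after truncation and with separate random and nonrandom parts.

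A second approach derives a differential equation for the characteristic function, in the spirit of Stein (1972) and Tikhomirov (1980). It was used for linear spectral statistics by Lytova and Pastur (2009). The arguments closest to ours are those of Shcherbina (2011) and Guédon, Lytova, Pajor, and Pastur (2013). They obtain the equation by removing one row or column and differentiating quadratic forms in the spectral parameter, and we borrow both devices. They first bound the second and fourth central moments of the resolvent trace by martingale inequalities, and they need truncation or higher moments. They also center the statistic at its expectation, so the bias needed for a test remains to be found. Our other source is Götze, Naumov, and Tikhomirov (2015), who bound moments of the Stieltjes transform of a Wigner matrix by a Stein-type argument applied to its factorized quadratic equation.

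In this paper, the factorized equation is used to find the limit law itself. We divide the test function by the factor that stays away from zero, which leaves exactly the statistic with its deterministic centering. The bias therefore needs no separate treatment, and the only preliminary information required is a law of large numbers, which the same equation supplies. Uniform integrability of quadratic forms replaces the truncation of the data. The CLTs cited above cover general classes of functions, whereas our proof is specific to the statistic of the test.

Section 2 contains the assumptions and the rank-one identities. Section 3 states the theorem and derives the quadratic equation, and Section 4 concludes. Two elementary lemmas are proved in Appendix A, and the theorem is proved in Appendix B.

## 2 | PRELIMINARY RESULTS

The $p\times n$ observation matrix is $\mathbf Y_n=\boldsymbol\Sigma_n^{1/2}\mathbf X_n$, where $c_n=p/n\to c\in(0,+\infty)$ as $n\to\infty$. The assumptions are those of Bodnar et al. (2025).

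- **(A1)** $\boldsymbol\Sigma_n$ is nonrandom and positive definite.
- **(A2)** The entries $x_{i,j}$ of $\mathbf X_n$ are i.i.d. copies of a fixed random variable with mean zero, variance one, and $\mathbb E|x_{i,j}|^4=\beta+1+\kappa<\infty$. Either they are real and $\kappa=2$, or they are complex with $\mathbb E[x_{i,j}^2]=0$ and $\kappa=1$.

Under $H_0:\boldsymbol\Sigma_n=\boldsymbol\Sigma_{0,n}$, the normalized data $\boldsymbol\Sigma_{0,n}^{-1/2}\mathbf Y_n$ equal $\mathbf X_n$. Their sample covariance matrix is $\mathbf S_n=\mathbf Z\mathbf Z^*$, where $\mathbf Z=\mathbf X_n/\sqrt n=(\mathbf z_1,\dots,\mathbf z_n)$. Its eigenvalues are denoted by $\lambda_1,\dots,\lambda_p$. For $\varepsilon>0$, put

$$\mathbf G=(\mathbf S_n+\varepsilon\mathbf I)^{-1},\qquad \mathbf H_j=(\mathbf S_n-\mathbf z_j\mathbf z_j^*+\varepsilon\mathbf I)^{-1},\qquad q_j=\mathbf z_j^*\mathbf H_j\mathbf z_j\ge0 .$$

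The test statistic is

$$T=\sum_{i=1}^p\frac{\lambda_i}{\lambda_i+\varepsilon}=\operatorname{tr}(\mathbf S_n\mathbf G)=p-\varepsilon\operatorname{tr}\mathbf G. \tag{1}$$

We abbreviate $\mathbf H=\mathbf H_1$ and $q=q_1$. A prime always denotes a derivative in $\varepsilon$. The letter $C$ denotes a nonrandom constant that does not depend on $n$ and may be chosen locally uniformly in $\varepsilon$.

The Sherman–Morrison formula $\mathbf G=\mathbf H_j-\mathbf H_j\mathbf z_j\mathbf z_j^*\mathbf H_j/(1+q_j)$ gives

$$\mathbf z_j^*\mathbf G\mathbf z_j=\frac{q_j}{1+q_j},\qquad T=\sum_{j=1}^n\frac{q_j}{1+q_j}\in[0,n]. \tag{2}$$

It also shows that $\mathbf H-\mathbf G$ is positive semidefinite. Since $\mathbf H'=-\mathbf H^2$ and $\|\mathbf H\|\le1/\varepsilon$, we have $0\le-q'\le q/\varepsilon$ and

$$\operatorname{tr}\mathbf H-\operatorname{tr}\mathbf G=-\frac{q'}{1+q}\in[0,1/\varepsilon]. \tag{3}$$

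## 3 | CLT FOR THE NONLINEAR SHRINKAGE STATISTIC

Define

$$A=\frac{-c-\varepsilon-1+\sqrt{(c+\varepsilon+1)^2-4c}}{2\sqrt c},\qquad B=\frac{-c-\varepsilon-1-\sqrt{(c+\varepsilon+1)^2-4c}}{2\sqrt c},$$

and let $A_n$ be $A$ with $c$ replaced by $c_n$.

**Theorem 1** (Bodnar et al., 2025, Theorem 2). *Let (A1) and (A2) hold, let $\varepsilon>0$ be fixed, and let $c_n=p/n\to c\in(0,+\infty)$. Then, under $H_0$,*

$$W=\sum_{i=1}^p\frac{\lambda_i}{\lambda_i+\varepsilon}+p\frac{A_n}{\sqrt{c_n}}\xrightarrow{D}N(\mu,\sigma^2),$$

*where*

$$\mu=-(\kappa-1)\frac{\varepsilon}{\sqrt c(A-B)(B^2-1)}-\beta\frac{\varepsilon A^3}{\sqrt c(A^2-1)},\qquad \sigma^2=\kappa\frac{\varepsilon^2}{c(A-B)^4}+\beta\frac{\varepsilon^2A^4}{c(A^2-1)^2}. \tag{4}$$

It is convenient to work with $a=-\sqrt c\,A$ and $b=-\sqrt c\,B$, which are the roots of

$$Q(t)=(1-t)(c-t)-\varepsilon t .$$

Since $Q(0)>0>Q(1)$, we have $0<a<1<b$. We put $D=b-a$ and write $Q_n,a_n,b_n$ when $c$ is replaced by $c_n$. Then $W=T-na_n$ and $b_n-1\ge1/C$.

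The original statement prints $c$ in the centering term, while its proof centers at $c_n$, as we do. The distinction is necessary. The two centerings differ by $p(1/b_n-1/b)$, and $\partial b/\partial c=(b-1)/D>0$. Hence, by Theorem 1, the limit $c$ may be used in the centering if and only if $p-cn\to0$.

The proof rests on computing $-nQ_n(T/n)/\varepsilon$ in two ways. By factorization, it equals $(b_n-T/n)W/\varepsilon$. By (1), it equals $T-(n-T)\operatorname{tr}\mathbf G/n$. Since $n-T=\sum_j1/(1+q_j)$ by (2), we obtain the exact identity

$$\frac{b_n-T/n}{\varepsilon}\,W=\sum_{j=1}^n\frac{q_j-\operatorname{tr}\mathbf G/n}{1+q_j}. \tag{5}$$

Each summand is of order $n^{-1/2}$, which gives $T/n\to a$. To find the limit law, we multiply (5) by a function of $T$ and take expectations. By symmetry, only the first summand has to be examined, and one Taylor step gives Stein's identity.

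## 4 | SUMMARY

The limiting null distribution of the nonlinear shrinkage statistic has been derived from identity (5) under (A1) and (A2), for every $c\in(0,+\infty)$ and every fixed $\varepsilon>0$. Real and complex data, and the cases $c<1$, $c=1$, and $c>1$, are covered by the same argument. The centering is given by a root of a quadratic polynomial, and the mean and variance are obtained by differentiating this root. The behavior of the test under alternatives is not considered here.

## REFERENCES

Bai, Z. D., & Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *The Annals of Probability*, *32*, 553–605.

Bodnar, T., Parolya, N., & Veldman, F. (2025). Nonlinear shrinkage test on a large-dimensional covariance matrix. *Statistica Neerlandica*, *79*, e12348.

Cui, J., Hu, J., Bai, Z., & Hu, G. (2025). On the rate of convergence in the CLT for LSS of large-dimensional sample covariance matrices. *arXiv:2506.02880*.

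Götze, F., Naumov, A., & Tikhomirov, A. N. (2015). Local semicircle law under moment conditions. Part I: The Stieltjes transform. *arXiv:1510.07350*.

Guédon, O., Lytova, A., Pajor, A., & Pastur, L. (2013). The central limit theorem for linear eigenvalue statistics of the sum of independent matrices of rank one. *arXiv:1310.2506*.

John, S. (1971). Some optimal multivariate tests. *Biometrika*, *58*, 123–127.

Ledoit, O., & Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. *The Annals of Statistics*, *30*, 1081–1102.

Ledoit, O., & Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *The Annals of Statistics*, *40*, 1024–1060.

Lytova, A., & Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *The Annals of Probability*, *37*, 1778–1840.

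Najim, J., & Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *The Annals of Applied Probability*, *26*, 1837–1887.

Pan, G. M., & Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *The Annals of Applied Probability*, *18*, 1232–1270.

Shcherbina, M. (2011). Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices. *arXiv:1101.3249*.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, *2*, 583–602.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications*, *25*, 790–809.

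Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Wang, Q., & Yao, J. (2013). On the sphericity test with large-dimensional observations. *Electronic Journal of Statistics*, *7*, 2164–2192.

Yao, J., Zheng, S., & Bai, Z. (2015). *Large sample covariance matrices and high-dimensional data analysis*. Cambridge University Press.

## APPENDIX A. AUXILIARY RESULTS

Both lemmas are of a standard kind and are proved for completeness. The variance formula in Lemma 1 is well known (e.g., Najim & Yao, 2016, Equation 2.6), and the average over subsets is the usual decoupling device (Vershynin, 2018, Section 6.1). We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

**Lemma 1.** *Let $\mathbf x$ have $d$ i.i.d. entries distributed as in (A2). For a nonrandom Hermitian matrix $\mathbf M$, real in the real case, put $\xi=\mathbf x^*\mathbf M\mathbf x-\operatorname{tr}\mathbf M$. Then*

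$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=\kappa\operatorname{tr}\mathbf M^2+\beta\sum_iM_{ii}^2 .$$

*Moreover, the variables $\xi^2$ are uniformly integrable over all $d$ and all $\mathbf M$ with $\operatorname{tr}\mathbf M^2\le1$.*

*Proof.* Write

$$\xi=\sum_iM_{ii}(|x_i|^2-1)+\sum_{i\ne j}M_{ij}\bar x_ix_j .$$

The two sums are centered and uncorrelated, with variances $(\beta+\kappa)\sum_iM_{ii}^2$ and $\kappa\sum_{i\ne j}|M_{ij}|^2$. This proves the moment formulas.

Now let $\operatorname{tr}\mathbf M^2\le1$. For centered i.i.d. variables $u_i$ and constants $\alpha_i$, expanding the fourth power gives

$$\Big\|\sum_i\alpha_iu_i\Big\|_4^2\le\sqrt3\,\|u_1\|_4^2\sum_i|\alpha_i|^2 . \tag{A.1}$$

The off-diagonal sum is four times the average, over all $J\subseteq\{1,\dots,d\}$, of $\sum_{i\in J}\bar x_iL_i$, where $L_i=\sum_{j\notin J}M_{ij}x_j$. Apply (A.1) conditionally on $(x_j)_{j\notin J}$, and then to each $L_i$:

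$$\Big\|\sum_{i\in J}\bar x_iL_i\Big\|_4^2\le C\Big\|\sum_{i\in J}|L_i|^2\Big\|_2\le C\sum_{i\in J}\|L_i\|_4^2\le C .$$

So the off-diagonal sum is bounded in $L^4$.

Given $\delta>0$, split $|x_i|^2-1=u_i+v_i$ into centered functions of $x_i$, with $u_i$ bounded and $\|v_i\|_2\le\delta$. Then $\sum_iM_{ii}u_i$ is bounded in $L^4$ by (A.1), and $\|\sum_iM_{ii}v_i\|_2\le\delta$. Hence $\|\xi\mathbb 1_E\|_2\le C_\delta\,\mathbb P(E)^{1/4}+\delta$ for every event $E$, which proves uniform integrability. ∎

By conditioning, uniform integrability extends to random matrices $\mathbf M$ that are independent of $\mathbf x$ and satisfy $\operatorname{tr}\mathbf M^2\le C$.

**Lemma 2.** *Let $f_n$ be random $C^2$ functions of $\varepsilon>0$ with $|f_n''|\le C$ on each compact set. If $f_n\to f$ in probability at every point, where $f$ is nonrandom and differentiable, then $f_n'\to f'$ in probability at every point.*

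*Proof.* For $0<h<1$, the derivative $f_n'(\varepsilon)$ is within $Ch$ of $(f_n(\varepsilon+h)-f_n(\varepsilon))/h$. Let $n\to\infty$ and then $h\to0$. ∎

## APPENDIX B. PROOF OF THEOREM 1

Let $\mathbb E_1$ denote expectation over $\mathbf z_1$ only, and put

$$m_n=\mathbb E_1q=\frac{\operatorname{tr}\mathbf H}{n},\qquad \eta=\frac{q-m_n}{1+m_n},\qquad w_n=n\,\mathbb E_1\eta^2 .$$

Lemma 3 below shows that $m_n$ and $w_n$ converge to

$$m=\frac{c-a}{\varepsilon}=\frac a{1-a},\qquad w=-\kappa a'+\beta\frac{a^2}{c},$$

where the two expressions for $m$ agree because $Q(a)=0$. Lemma 4 below is the Stein identity. A dot denotes the derivative of a test function in its argument.

*Proof of Theorem 1.* Let $\phi_n(s)=\mathbb Ee^{isW}$, with $s$ in a bounded interval containing zero. Apply Lemma 4 to

$$g(t)=\frac{\varepsilon\,e^{is(t-na_n)}}{b_n-t/n},\qquad 0\le t\le n .$$

The denominator is at least $1/C$, so $g$, $\dot g$, and $\ddot g$ are uniformly bounded and $\dot g=isg+O(1/n)$. By Lemma 3, $\mathbb Eg(T)=(\varepsilon/D)\phi_n(s)+o(1)$. Hence, uniformly in $s$,

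$$\mathbb E[We^{isW}]=(\mu+is\sigma^2)\phi_n(s)+o(1),\qquad\text{where}\quad \mu=-\frac{\varepsilon(a'+w)}D,\quad\sigma^2=-\frac{\varepsilon^2w'}{2D}.$$

The left-hand side is $-i\,d\phi_n/ds$. Thus the derivative of $\phi_n(s)e^{-i\mu s+\sigma^2s^2/2}$ tends to zero uniformly. Since $\phi_n(0)=1$, it follows that $\phi_n(s)\to e^{i\mu s-\sigma^2s^2/2}$.

It remains to identify the constants. Differentiating $a+b=1+c+\varepsilon$ and $ab=c$ gives $a'=-a/D$ and $b'=b/D$, and then $a''=2c/D^3$. Therefore

$$\mu=-(\kappa-1)\frac{\varepsilon a}{D^2}-\beta\frac{\varepsilon a^2}{cD},\qquad \sigma^2=\kappa\frac{\varepsilon^2c}{D^4}+\beta\frac{\varepsilon^2a^2}{cD^2}.$$

The variance is positive because $\beta\ge-\kappa$ and $aD<c$. These expressions equal (4), since $a=-\sqrt cA$, $D=\sqrt c(A-B)$, and $AB=1$, the last of which gives $A^2-1=A(A-B)$ and $B^2-1=-(A-B)/A$. Lévy's continuity theorem completes the proof. ∎

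**Lemma 3.** *Under the assumptions of Theorem 1, for every $\varepsilon>0$,*

$$(T/n,\ m_n,\ m_n',\ w_n,\ w_n')\to(a,\ m,\ m',\ w,\ w')\quad\text{in probability,}$$

*and these five variables are bounded by $C$.*

*Proof.* Lemma 1 gives $\mathbb E(q-m_n)^2\le C/n$. Together with (3), this yields

$$\mathbb E\,|q-\operatorname{tr}\mathbf G/n|\le Cn^{-1/2}. \tag{B.1}$$

Hence $\mathbb E|W|\le C\sqrt n$ by (5), and so $T/n\to a$. Then $m_n\to m$ by (1) and (3).

Next we find the limit of the diagonal entries. The matrix $\widetilde{\mathbf G}=(\mathbf Z^*\mathbf Z+\varepsilon\mathbf I)^{-1}$ satisfies $\varepsilon\widetilde{\mathbf G}=\mathbf I-\mathbf Z^*\mathbf G\mathbf Z$. By (2), $\varepsilon\widetilde G_{11}=1/(1+q)$ and $\varepsilon\operatorname{tr}\widetilde{\mathbf G}=n-T$. Thus (B.1) says that

$$1/\widetilde G_{11}=\varepsilon+\varepsilon\operatorname{tr}\mathbf G/n+o_P(1).$$

The derivation of this relation applies equally to $\mathbf Z^*$, whose $O(n)$ rows also consist of i.i.d. entries of variance $1/n$. Interchanging $\mathbf Z$ and $\mathbf Z^*$ gives

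$$1/G_{11}=\varepsilon+\varepsilon\operatorname{tr}\widetilde{\mathbf G}/n+o_P(1)\to\varepsilon+1-a=c/m .$$

The $G_{ii}$ are bounded and identically distributed, and $\sum_i|H_{ii}-G_{ii}|=\operatorname{tr}(\mathbf H-\mathbf G)\le1/\varepsilon$. Therefore $n^{-1}\sum_iH_{ii}^2\to m^2/c$ in probability.

By Lemma 1 and $\mathbf H'=-\mathbf H^2$,

$$w_n=\frac{-\kappa m_n'+\beta n^{-1}\sum_iH_{ii}^2}{(1+m_n)^2}.$$

The $k$th derivative of $\mathbf H$ has norm at most $k!\,\varepsilon^{-k-1}$, so $m_n$, $w_n$, and their first two derivatives are bounded by $C$. Lemma 2 gives $m_n'\to m'$. Since $a=m/(1+m)$ and $a'=m'/(1+m)^2$, the last display shows that $w_n\to w$. A second use of Lemma 2 gives $w_n'\to w'$. ∎

**Lemma 4.** *Under the assumptions of Theorem 1, for every fixed $K$,*

$$\mathbb E\Big[\frac{b_n-T/n}{\varepsilon}\,W\,g(T)\Big]=-(a'+w)\,\mathbb Eg(T)-\frac{\varepsilon w'}2\,\mathbb E\dot g(T)+o(1),$$

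*uniformly over all $C^2$ functions $g:[0,n]\to\mathbb C$ with $|g|,|\dot g|,|\ddot g|\le K$.*

*Proof.* The variable $\eta$ is the centered quadratic form in $\mathbf z_1$ with matrix $\mathbf H/(1+m_n)$, and $\eta'$ is the one with the derivative of this matrix. Both matrices are independent of $\mathbf z_1$ and have norm at most $C$. By Lemma 1, $n\eta^2$ and $n(\eta')^2$ are uniformly integrable, and so is $n\eta\eta'$. In particular, $\eta,\eta'\to0$ in probability. Furthermore,

$$\mathbb E_1\eta=0,\qquad n\mathbb E_1\eta^2=w_n,\qquad n\mathbb E_1[\eta\eta']=w_n'/2. \tag{B.2}$$

Differentiation under $\mathbb E_1$ is allowed because $|\eta|+|\eta'|\le C(1+\mathbf z_1^*\mathbf z_1)$. We also have

$$1+q=(1+m_n)(1+\eta),\qquad 0<\frac1{1+\eta}\le1+m_n\le C. \tag{B.3}$$

By (5), the exchangeability of the columns, (3), and (B.3), the expectation in the lemma equals

$$n\,\mathbb E\Big[\frac\eta{1+\eta}\,g(T)\Big]-\mathbb E\Big[\frac{q'}{(1+q)^2}\,g(T)\Big]. \tag{B.4}$$

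By (B.3) and Lemma 3, $q\to m$ and $q'\to m'$ in probability. The bounded variable $q'/(1+q)^2$ therefore tends to $a'$, and the second term of (B.4) contributes $-a'\,\mathbb Eg(T)+o(1)$.

For the first term, insert the logarithmic derivative of (B.3) into (3) and use (1):

$$T=T_0-\frac{\varepsilon\eta'}{1+\eta},\qquad T_0=(p-\varepsilon\operatorname{tr}\mathbf H)-\frac{\varepsilon m_n'}{1+m_n}.$$

The variable $T_0$ does not depend on $\mathbf z_1$. It lies in $[0,n]$, because $p-\varepsilon\operatorname{tr}\mathbf H\in[0,n-1]$ by (2) for $n-1$ columns, and $0\le-\varepsilon m_n'\le m_n$. Moreover, $|T-T_0|\le1$, since it is the distance between the two numbers $-\varepsilon q'/(1+q)$ and $-\varepsilon m_n'/(1+m_n)$ in $[0,1]$. Hence

$$\rho=\Big|\frac\eta{1+\eta}\Big|+|T-T_0|$$

is bounded and tends to zero in probability.

Now use $\eta/(1+\eta)=\eta-\eta^2/(1+\eta)$ and Taylor's formula for $g$ at $T_0$:

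$$\begin{aligned}\frac\eta{1+\eta}\,g(T)&=\eta\,g(T_0)-\frac{\eta^2}{1+\eta}\,g(T_0)-\frac{\varepsilon\eta\eta'}{(1+\eta)^2}\big(\dot g(T_0)+O(K|T-T_0|)\big)\\ &=\eta\,g(T_0)-\eta^2g(T_0)-\varepsilon\eta\eta'\,\dot g(T_0)+R,\end{aligned}$$

where $|R|\le CK(\eta^2+|\eta\eta'|)\rho$ by (B.3). Uniform integrability gives $n\mathbb E|R|\to0$, uniformly in $g$. Integrating over $\mathbf z_1$ first and using (B.2), we find that the first term of (B.4) equals

$$-\mathbb E[w_n\,g(T_0)]-\frac\varepsilon2\,\mathbb E[w_n'\,\dot g(T_0)]+o(1).$$

By Lemma 3 and bounded convergence, we may replace $w_n$, $w_n'$, and $T_0$ by $w$, $w'$, and $T$, with an error that is $o(1)$ uniformly in $g$. Adding the second term of (B.4) proves the lemma. ∎
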